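# The Batch Complexity of Constrained Efficient Global Optimization with Matérn Kernels on the Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of parallel evaluations (batches) constrained efficient global optimization needs. The objective and a fixed number of constraints lie in a Matérn-$\nu$ reproducing kernel Hilbert space on $[0,1]^d$ and are observed in Gaussian noise. Performance is measured by cumulative positive regret and cumulative violation, which Xu et al. (2023) bound for their fully sequential algorithm CONFIG. For two or more constraints and all $\nu$ and $d$, we determine the exponent of $T$ in the number of batches needed for every rate between the explore-then-commit rate and the minimax rate. The same answer holds for one constraint if $d=1$ or $\nu\le\max\{3,d/2+1\}$. For example, the minimax rate for Matérn-$5/2$ on the square takes $T^{8/49+o(1)}$ batches, against $\Theta(\log\log T)$ without constraints. For smooth kernels, the exponent is governed by a quantitative Sard theorem for constrained problems and by Whitney-type examples that match it.

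## 1. Introduction

Expensive experiments are often run in parallel. Candidate drugs are tested on one plate, and controller settings are simulated together on a cluster. The duration of such a study is set by its number of batches. The experiments also have to respect constraints, such as toxicity or discomfort, that are as unknown as the objective.

Existing work falls into three groups. The first has no constraints. For Matérn kernels, the minimax regret over $T$ evaluations is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms (Scarlett et al., 2017; Cai & Scarlett, 2021). It is attained with $O(\log\log T)$ batches (Li & Scarlett, 2022), and this many are necessary even with adaptive batch sizes (Ma et al., 2026). These results follow the finite-armed theory of Perchet et al. (2016) and Gao et al. (2019). Polynomially many batches can be needed when memory is limited (Lyu & Huang, 2026).

The second group gives practical batch methods for black-box constraints, without cumulative guarantees (Letham et al., 2019; Eriksson & Poloczek, 2021).

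The third group proves cumulative guarantees for sequential methods. CONFIG (Xu et al., 2023) minimizes a lower confidence bound of the objective over an optimistic feasible set. Its bounds control the *positive parts* of regret and violation, so good steps cannot cancel bad ones, and its regret bound equals that of its unconstrained counterpart. Chen et al. (2022) use a similar criterion for finitely many arms, and Guo et al. (2022) give upper bounds under delayed feedback. None of these works determines how many batches such guarantees require.

**Table 1.** Matérn kernels on the cube, with logarithms omitted from the rates.

| Works | Constraints | Regret/violation | Batches |
|---|---|---|---|
| Li & Scarlett; Ma et al. | no | $T^{\frac{\nu+d}{2\nu+d}}$ | $\Theta(\log\log T)$ |
| CONFIG | yes | $T^{\frac{2\nu+3d}{4\nu+2d}}$ | $T$ |
| This paper | yes | $T^{\frac{\nu+d}{2\nu+d}}$ | $T^{\frac{\mu(\nu)}{2\nu+d}+o(1)}$ (Definition 2.4), optimal for two or more constraints |

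**Our contributions.** We determine how far the guarantee of CONFIG can be improved in rate and in number of batches together. The obstruction is that nearly feasible points must be ruled out in increasing order of their objective values. Testing a point too early costs regret if a better point turns out to be feasible.

For rough kernels, balancing this cost against the range of the objective gives the answer. Our main contribution is the smooth case $\nu>\max\{2,d/2\}$, where that balance gives the wrong exponent. Evaluations at lower objective values now reveal the constraints at higher ones, so the search stalls only at certain nearly critical values. We bound the number of these values (Lemma 4.2) and give an algorithm whose number of batches is controlled by that bound (Theorem 4.5). We then construct two families of instances that match it (Theorem 5.2). The second family uses two constraints. The lower bound concerns positive regret, and we make no such claim for signed regret.

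## 2. Notation and Preliminaries

### 2.1 Problem statement

We minimize $f(x)$ over $\mathcal X=[0,1]^d$ subject to $g_i(x)\le0$ for $i\in[N]$. We also write $g_0=f$.

**Assumption 2.1.** The problem is feasible. Each of $g_0,\dots,g_N$ has norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu>0$ and unit variance.

**Assumption 2.2.** An evaluation at $x$ returns $g_0(x),\dots,g_N(x)$, each with independent $\mathcal N(0,1)$ noise.

Distances are in the sup norm, with closed balls $B(x,\varrho)$. Gradients are measured in the $\ell_1$ norm. For a cube $K$, the concentric cube with three times the side is $3K$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the kernel, $d$, $N$ and the parameter $\xi$ below. The notation $\tilde O$ also hides powers of $\log(T/\delta)$, where $\delta$ is the failure probability. Throughout, $T$ is sufficiently large.

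### 2.2 Local polynomial surrogates

Put $\alpha=\nu+d/2$. The Matérn RKHS on $\mathbb R^d$ is the $L^2$-Sobolev space $W^\alpha$, with an equivalent norm (Wendland, 2005). We extend each $g_i$ to $\mathbb R^d$ with the same RKHS norm, so $|g_i|\le1$ everywhere. If $\nu>1$, then $g_i$ is $C^1$ and $|\nabla g_i|\lesssim1$.

Let $\mathcal P$ be the space of polynomials of degree at most $\lceil\alpha\rceil$, and let $m=\dim\mathcal P$. We use the Bramble–Hilbert lemma (Dupont & Scott, 1980, including fractional orders), combined with Sobolev embedding and scaling. For $u\in W^\alpha$ and a cube $K$ of side $\ell\le1$, some $p\in\mathcal P$ satisfies, on $3K$,

$$|u-p|\lesssim\ell^{\nu}|u|_{\alpha,3K},\qquad\text{and, if }\nu>1,\quad|\nabla(u-p)|\lesssim\ell^{\nu-1}|u|_{\alpha,3K}.\tag{1}$$

Here $|u|_{\alpha,3K}$ is the Sobolev–Slobodeckij seminorm. Its squares, summed over the dyadic cubes of one size, are $O(\|u\|_{W^\alpha}^2)$.

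**Definition 2.3.** A cube $K$ is *$\theta$-good* for $u$ if $|\nabla(u-p)|\le\theta$ on $3K$ for some $p\in\mathcal P$.

### 2.3 Performance metric

Let $f^*$ be the constrained optimal value. As in Xu et al. (2023), let

$$R_T^+=\sum_{t=1}^T[f(x_t)-f^*]^+,\qquad \mathcal V_{i,T}=\sum_{t=1}^T[g_i(x_t)]^+ .$$

The *loss* is $\mathcal L_T=\max\{R_T^+,\mathcal V_{1,T},\dots,\mathcal V_{N,T}\}$. A batched algorithm chooses the size and the points of each batch from the outcomes of earlier batches and its own randomness.

We index target rates by $\xi\in(0,\nu]$. Put

$$w=T^{-1/(3\nu+d-\xi)}.$$

The target loss is $Tw^\nu$. At $\xi=\nu$ this is the minimax rate. As $\xi\to0$ it becomes the explore-then-commit rate $T^{(2\nu+d)/(3\nu+d)}$.

**Definition 2.4 (Batch exponent).** If $\xi\le2$ or $\nu\le d/2$, let $\mu(\xi)=\xi/2$. Otherwise put

$$a=\alpha-1,\qquad\kappa=\frac{d-1}{a},\qquad z_0=\frac{\xi-2}{a-1},\qquad y(z)=\frac{2\xi-4+z}{2a-1},$$

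and let $\mu(\xi)=\max\{\mu_P,\mu_S\}$, where

$$\mu_P=\frac{1+\kappa(\xi-1)}{1+\kappa},$$

$$\mu_S=\max_{0\le z\le z_0}\min\Big\{\frac{\xi-1+z}{2},\ \frac{\xi-1-(a-d)z}{1+\kappa},\ 1+z+(d-2)y(z)\Big\}.\tag{2}$$

For $d=1$ we set $\mu_S=0$ instead.

The subscripts refer to the *plateau* and *sheet* instances of Section 5.

## 3. Algorithm

The algorithm solves the auxiliary problem of CONFIG separately in small cells. It selects cells by sequential halving (Karnin et al., 2013). A cell that survives more rounds may be evaluated accurately at costlier points. We count evaluations and batches only, and do not address computation time.

**Parameters.** Round $w$ to a power of two and split $\mathcal X$ into $D=w^{-d}$ cells of side $w$. Choose a power of two $\varepsilon\asymp w^\nu$ so that, for cells, the errors in (1) are at most $\varepsilon$ and $\varepsilon/w$. Choose $H_0\asymp w^\xi$ with $H_0\ge1600m^2\varepsilon$. Put

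$$M=w^{-\mu(\xi)},\quad\eta_j=2^jH_0,\quad H_j=\max\{H_0,\eta_j/M\},\quad\beta=2\log(2(N+1)T/\delta).$$

**State of a cell.** A cell $Q$ stores records $(x,e,\hat g_0,\dots,\hat g_N)$. A record consists of a point $x\in3Q\cap\mathcal X$, an accuracy $e\ge\varepsilon$ and estimates of the functions at $x$. Define

$$\mathcal C_Q=\{q\in\mathcal P:\ |q|\le1\text{ on }3Q,\ \ |q(x)|\le e\text{ for every record}\},\qquad\omega_Q(x)=\max_{q\in\mathcal C_Q}q(x).$$

Note that $\varepsilon\le\omega_Q\le1$ on $3Q$. The lower confidence bounds $l_{i,Q}$ start at $-1$. After each new record, choose $\hat p_i\in\mathcal P$ with $|\hat p_i|\le2$ on $3Q$ and $|\hat p_i(x)-\hat g_i|\le2e$ for all records. Then replace $l_{i,Q}$ by $\max\{l_{i,Q},\hat p_i-5\omega_Q\}$. Let

$$t_Q=\min\{l_{0,Q}(x):\ x\in Q,\ l_{i,Q}(x)\le0\ \ \forall i\in[N]\},$$

with minimizer $x_Q$. The cell is *settled* if $t_Q=+\infty$ or $\omega_Q(x_Q)\le16m^2\varepsilon$.

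**Probing and refining.** In round $j$ of stage $k$, the algorithm holds a lower bound $\tau_k$ on $f^*$. Define

$$\lambda(x)=\max\Big\{1,\ \frac{f(x)-\tau_k}{\eta_j},\ \max_{i\in[N]}\frac{g_i(x)}{H_j}\Big\}.$$

Let $\hat\lambda$ be this expression computed from sample means, and let $\underline\lambda_Q$ be the one computed from the $l_{i,Q}$.

- To *probe* $x$, go through $e=1,\frac12,\dots,\varepsilon$. For each $e$, average a fresh group of $\lceil\beta/e^2\rceil$ evaluations at $x$. Stop at the first $e$ with $e\le\varepsilon\hat\lambda$ and store that record.
- To *refine* $Q$, repeatedly probe any $x\in3Q\cap\mathcal X$ with $\omega_Q(x)>8m\varepsilon\underline\lambda_Q(x)$, until there is none.

**Algorithm 1.** For stages $k=1,2,\dots$:

1. Set $\tau_k=\min_Qt_Q$. If a settled cell $Q$ attains the minimum, spend all remaining evaluations at $x_Q$ and stop.
2. Let $\mathcal S_0$ be the set of unsettled cells. For rounds $j=0,\dots,\log_2D$:
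   - Refine the cells of $\mathcal S_j$ in parallel.
   - If $\min_Qt_Q<\tau_k+\eta_j/2$, with the minimum over all cells, end the stage.
   - Let $\mathcal S_{j+1}$ consist of the $\lfloor D2^{-j-1}\rfloor$ unsettled cells of $\mathcal S_j$ with smallest $t_Q$, or of all of them if there are fewer.

The run is cut off after $T$ evaluations. This can only reduce the loss and the number of batches, so we analyze the stages without the cutoff. If an instruction cannot be carried out, the algorithm finishes arbitrarily in one batch.

## 4. Analysis

Proofs are given in the appendix. The central notion describes when values on a set fail to determine the value at a nearby point.

A point $x$ is **$\varrho$-hidden** from a set $A$ if some $q\in\mathcal P$ satisfies

$$q(x)=1,\qquad|q|\le1/\varepsilon\ \text{ on }B(x,\varrho),\qquad|q|\le\tfrac1{2m}\ \text{ on }A\cap B(x,\varrho).$$

This property persists when $A$ or $\varrho$ is made smaller.

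**Lemma 4.1.** *With probability at least $1-\delta$, the following hold throughout the run.*

1. *$g_i-10\omega_Q\le l_{i,Q}\le g_i$ on $3Q$. Hence $-1\le\tau_1\le\tau_2\le\dots\le f^*$.*
2. *A probe at $x$ uses $O(\beta/(\varepsilon\lambda(x))^2)$ evaluations. Each cell makes $O(\log T)$ probes in the whole run.*
3. *Suppose $Q$ is unsettled just after being refined in round $j$ of stage $k$. Let $x=x_Q$ and $u=\omega_Q(x)/(16m^2\varepsilon)>1$. Then*
$$g_i(x)\le uH_0/10\ \ (i\in[N]),\qquad\tau_k+u\eta_j<f(x)\le t_Q+uH_0/10,$$
*and $x$ is $w$-hidden from $\{x'\in\mathcal X:\lambda(x')\le u\}$.*

The search therefore stalls only at points hidden from the nearly feasible points with lower objective value. There can be many such points, but they take few objective values. The next lemma adapts Yomdin's (1983) proof of the quantitative Sard theorem, with hidden points in place of nearly critical ones.

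**Lemma 4.2.** *Let $I\subseteq[N]$ and $\Delta,H,\varrho>0$. Let $K\subseteq\mathcal X$ be a cube of side $\ell\ge\varrho$ that is $(\Delta/\varrho)$-good for $f$ and $H/(10\varrho)$-good for each $g_i$, $i\in I$. Let $Z$ be the set of $x\in K$ that satisfy $g_i(x)\le H/5$ for $i\in I$ and are $\varrho$-hidden from*
$$\{x'\in\mathcal X:\ f(x')\le f(x)-\Delta,\ \ g_i(x')\le H\ \ \forall i\in I\}.$$
*Then $f(Z)$ can be covered by $O((\ell/\varrho)\log T)$ intervals of length $\Delta$.*

We also need to know that steep constraint boundaries are sparse. Let $E_\sigma$ be the set of $x\in[-1,2]^d$ such that, for some $i\in[N]$,
$$|\nabla g_i(x)|\ge\sigma\quad\text{and}\quad|g_i(x)|\le2w|\nabla g_i(x)|.$$

**Lemma 4.3.** *Let $\nu>2$ and $w\le\ell\le1$. The number of dyadic cubes $K\subseteq\mathcal X$ of side $\ell$ with $3K\cap E_\sigma\ne\emptyset$ is $O(\ell^{1-d}\sigma^{-1/a})$.*

Together these bound the number of stages. Call a stage *final* if it is the last one to execute step 2.

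**Lemma 4.4.** *On the event of Lemma 4.1 there are $\tilde O(M)$ stages. Every round $j$ of a non-final stage $k$ satisfies $\eta_j\le4(\tau_{k+1}-\tau_k)$.*

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold, with $N\ge1$ fixed and $0<\xi\le\nu$. With probability at least $1-\delta$, Algorithm 1 uses $\tilde O(w^{-\mu(\xi)})$ batches and has loss $\tilde O(Tw^\nu)$.*

The batch bound can be made deterministic by finishing in one batch once it is reached.

## 5. Lower Bound

Fix smooth functions $\chi,\psi_0,\psi_1$ with values in $[0,1]$:

- $\chi$ equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$;
- $\psi_0$ equals $0$ for $x_d\le\frac14$ and $1$ for $x_d\ge\frac12$;
- $\psi_1$ equals $0$ for $x_d\le\frac12$ and $1$ for $x_d\ge\frac34$.

Put $U=\{x\in\mathcal X:x_d\le\frac12\}$, and let $c_0$ be a small constant.

A **ladder** consists of functions $f,h$, a width $w_0$, numbers $\eta,H>0$, and a finite set $P$ split into *rungs* $P_1,\dots,P_J$ of equal size. We require:

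- The boxes $B_v=B(v,w_0/2)$, $v\in P$, are disjoint and lie in $U$.
- The function $h$ vanishes on $P$ and on $\mathcal X\setminus U$.
- For $v\in P_j$, we have $f(x)\ge f(v)+\eta$ whenever $x\in\mathcal X\setminus U$, and whenever $x$ lies in a box of a higher rung and $|h(x)|\le H$.

Let $\epsilon=c_0w_0^\nu$, with $w_0$ small. The *base instance* has constraints

$$g_1=\epsilon+h-c_0\psi_1,\qquad g_2=-h-c_0\psi_1 .$$

*Instance $v$* subtracts $\epsilon\chi(4(x-v)/w_0)$ from $g_1$, which makes $v$ feasible. Hiding a bump in this way is standard (Scarlett et al., 2017). If $h=0$, we drop $g_2$ and take $H=\infty$. Any further constraints are negative constants.

**Lemma 5.1.** *Let $S=|P|/(50J\epsilon^2)$, and suppose that*
$$S\le T,\qquad\Lambda\le\epsilon T/4,\qquad\Lambda<\eta S/2,\qquad\Lambda\le HJS/64 .$$
*Then every algorithm with at most $J/16$ batches has $\mathcal L_T>\Lambda$ with probability at least $1/3$ on one of these instances.*

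It remains to build long ladders of bounded RKHS norm.

In a *plateau* ladder, $h=0$. The objective has many gently sloping pieces with disjoint ranges, in the manner of Whitney's (1935) example. Smoothness forces the total range of such an objective to be small.

In a *sheet* ladder, the two constraints confine cheap evaluations to a neighborhood of $\{h=0\}$. This uses the encoding of an equality in Remark 1 of Xu et al. (2023). The fine steps are then carried by the hypersurface $\{h=0\}$, which lets the objective keep a larger range.

**Theorem 5.2.** *Let $0<\xi\le\nu$ and $0\le\mu<\mu(\xi)$. Suppose that $N\ge2$, or that $N=1$ and one of $d=1$, $\xi\le3$, $\nu\le d/2+1$ holds. There is $c>0$ such that, for all large $T$, every algorithm with at most $w^{-\mu}$ batches has*
$$\mathcal L_T\ge T^{c}\cdot Tw^\nu$$
*with probability at least $1/3$ on some instance satisfying Assumptions 2.1 and 2.2. This holds even if the algorithm is given $f$ and a point that is feasible with a constant margin.*

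Taking $\xi=\nu$ in Theorems 4.5 and 5.2 gives the following.

**Corollary 5.3.** *Suppose $N\ge2$, or $d=1$, or $\nu\le\max\{3,d/2+1\}$. The number of batches necessary and sufficient for loss $\tilde O(T^{(\nu+d)/(2\nu+d)})$ is $T^{\mu(\nu)/(2\nu+d)+o(1)}$.*

**Table 2.** The exponent of $T$ in Corollary 5.3 for Matérn-$5/2$ and any fixed $N\ge1$.

| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Exponent | $1/6$ | $8/49$ | $3/20$ | $16/117$ | $5/(4d+20)$ |

On the square with $N\ge2$, evaluating (2) gives four regimes:

$$\mu(\nu)=\begin{cases}\nu/2,&\nu\le2,\\ (2\nu-1)/(\nu+1),&2\le\nu\le\nu_1,\\ \nu(\nu-1)/(2\nu-1),&\nu_1\le\nu\le2+\sqrt2,\\ \nu(2\nu-3)/(\nu^2-\nu+1),&\nu\ge2+\sqrt2.\end{cases}$$

Here $\nu_1\approx3.148$ is the real root of $\nu^3-4\nu^2+3\nu-1$.

**Remark 1.** The rate proved for CONFIG corresponds to $\xi=(2\nu^2-3\nu d-d^2)/(2\nu-d)$. This is positive when $\nu>(3+\sqrt{17})d/4$. In that range, even CONFIG's own guarantee needs polynomially many batches.

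## 6. Conclusion

For Matérn kernels on the cube and at least two constraints, we have determined the trade-off between batches and the positive-regret and violation guarantees, at the level of exponents. For smooth kernels, it is set by how many distinct objective values can stall the search.

One case remains open. With a single constraint, $d\ge2$, $\xi>3$ and $\nu>d/2+1$, our proofs only place the batch exponent between $\mu_P$ and $\max\{\mu_P,\mu_S\}$.

## Appendix A. Proof of Lemma 4.1

We use the following volume fact here and in Appendix B.

**Halving.** *Let $\mathcal C\subset\mathbb R^m$ be a symmetric convex body on which a linear functional $\phi$ has maximum $\omega$. If $e\le\omega/(2m)$, then $\mathcal C\cap\{|\phi|\le e\}$ has at most half the volume of $\mathcal C$.*

Indeed, normalize $\phi$ to unit length and let $A$ be the area of the central section. This section is the largest one, so the slab has volume at most $2eA$. The body contains two cones of total volume $2\omega A/m$.

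By a Gaussian tail bound and a union bound, with probability at least $1-\delta$ every mean in the first $T$ groups is within its accuracy $e$. We prove the claims for as long as all groups are accurate. Part 2 then limits the number of groups to $O(D\log^2T)<T$, so the claims hold throughout.

**Part 1.** The polynomial $p_i$ from (1) is an admissible choice of $\hat p_i$. For any admissible choice, $(\hat p_i-p_i)/4\in\mathcal C_Q$. Hence $|\hat p_i-g_i|\le4\omega_Q+\varepsilon\le5\omega_Q$, which gives the two inequalities. The optimizer is therefore feasible for the auxiliary problem of its cell, so $\tau_k\le f^*$. The $\tau_k$ are nondecreasing because the $l_{i,Q}$ are.

**Part 2.** At accuracy $e$ we have $|\hat\lambda-\lambda|\le e/H_0$. A probe that stops at $e$ thus has $e\le2\varepsilon\lambda$. It also has $e\ge\varepsilon\lambda/4$, either because it did not stop at $2e$ or because $e=1\ge\varepsilon\lambda$. Summing the group sizes gives the cost.

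A probe starts at $x$ only if $\omega:=\omega_Q(x)>8m\varepsilon\underline\lambda_Q(x)$. By part 1,
$$\varepsilon\lambda(x)\le\varepsilon\underline\lambda_Q(x)+10\varepsilon\omega/H_0\le\omega/(4m).$$
The new record has $e\le\omega/(2m)$, so it halves the volume of $\mathcal C_Q$. This body always contains $\varepsilon$ times its initial value. Hence a cell makes at most $m\log_2(1/\varepsilon)$ probes.

**Part 3.** Let $\omega=\omega_Q(x)$, so that $10\omega\le uH_0/10$. The upper bounds on $g_i(x)$ and $f(x)$ follow from part 1. After refinement, every $x'\in3Q\cap\mathcal X$ with $\lambda(x')\le u$ satisfies
$$\omega_Q(x')\le8m\varepsilon u=\omega/(2m).\tag{3}$$
In particular $\lambda(x)>u$, which forces $f(x)>\tau_k+u\eta_j$. Finally, take $q\in\mathcal C_Q$ with $q(x)=\omega$. Since $B(x,w)\subseteq3Q$, the polynomial $q/\omega$ shows that $x$ is hidden. ∎

## Appendix B. Proof of Lemma 4.2

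Let $p_0$ and $p_i$, $i\in I$, be the polynomials given by goodness. Shift them to agree with $f$ and $g_i$ at the center of $K$. On $K$ we then have
$$|f-p_0|\le\Delta\ell/\varrho,\qquad|g_i-p_i|\le H\ell/\varrho.$$

Let $\tilde Z$ be the set of pairs $(x,c)\in K\times[-H\ell/\varrho,H\ell/\varrho]^I$ such that $p_i(x)+c_i\le H/5$ for all $i\in I$, and $x$ is $\varrho$-hidden from
$$\{x'\in\mathcal X:\ p_0(x')\le p_0(x)-2\Delta,\ \ p_i(x')+c_i\le H/2\ \ \forall i\in I\}.$$
On $B(x,\varrho)$, the function $f-p_0$ stays within $\Delta$ of its value at $x$, and $g_i-p_i$ stays within $H/10$ of its value at $x$. So $x\in Z$ implies $(x,c)\in\tilde Z$ with $c_i=g_i(x)-p_i(x)$.

The set $\tilde Z$ is defined by one first-order formula over the reals that depends only on $d,\alpha,|I|$. Its parameters are the coefficients of the polynomials, the position and side of $K$, and $\varrho,\Delta,H,\varepsilon$. We use three standard facts (van den Dries, 1998, Chapters 2, 3 and 6):

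- Such a family of sets is semialgebraic.
- A point can be chosen in each nonempty fiber of a semialgebraic family, semialgebraically in all parameters.
- In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is monotone.

Let $Y=\{p_0(x):(x,c)\in\tilde Z\}$. By these facts there is a map $t\mapsto(x(t),c(t))\in\tilde Z$ on $Y$ with $p_0(x(t))=t$. Moreover, $Y$ splits into $O(1)$ points and intervals on which every coordinate of this map is monotone.

Cut the ambient box into boxes of side $\varrho$ in $x$ and side $H/4$ in $c$. By monotonicity, the curve meets $O(\ell/\varrho)$ of them.

Fix one such box, with $x$-projection $K'$. Let $t_1<\dots<t_n$ be values mapped into it, with gaps of at least $2\Delta$. For $j<k$,
$$p_0(x(t_j))\le p_0(x(t_k))-2\Delta,\qquad p_i(x(t_j))+c_i(t_k)\le H/5+H/4\le H/2 .$$
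So $x(t_k)$ is $\varrho$-hidden from its predecessors. Since $K'\subseteq B(x(t_k),\varrho)$, evaluation at $x(t_k)$ has maximum at least $1$ on
$$\mathcal C_k=\{q\in\mathcal P:\ |q|\le1/\varepsilon\text{ on }K',\ \ |q(x(t_j))|\le\tfrac1{2m}\ \ \forall j<k\}.$$
By halving, $\operatorname{vol}\mathcal C_{k+1}\le\frac12\operatorname{vol}\mathcal C_k$. Every $\mathcal C_k$ contains $\frac{\varepsilon}{2m}\mathcal C_1$, so $n=O(\log T)$.

It follows that $Y$ has total length $O(\Delta(\ell/\varrho)\log T)$. It has $O(1)$ components, and $f(Z)$ lies within distance $\Delta\ell/\varrho$ of it. This gives the cover. ∎

## Appendix C. Proof of Lemma 4.3

We first record the adaptive partition of Birman & Solomyak (1967). By (1), the number of dyadic cubes of side $\ell$ that fail to be $\theta$-good for at least one of $g_0,\dots,g_N$ is
$$O(\ell^{2\nu-2}\theta^{-2})=O\big(\ell^{-d}(\ell^a/\theta)^2\big).\tag{4}$$
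Start from the unit cubes of $[-1,2]^d$, and subdivide until every cube is $\theta$-good for all these functions. Call the result the *$\theta$-partition*.

For $\theta\lesssim1$, this partition has $O(\min\{\ell^{-d},\ell^{2\nu-2}\theta^{-2}\})$ cubes of side $\ell$, and so $O(\theta^{-d/a})$ cubes in total. By Hölder's inequality, their sides satisfy
$$\sum_K\ell_K\lesssim\theta^{-(d-1)/a},\qquad\sum_K\ell_K^{d-1}\lesssim\theta^{-1/a}.\tag{5}$$

It suffices to treat one constraint $g$. We may assume $\sigma\lesssim1$, since otherwise $E_\sigma$ is empty. Put $r=\sigma^{1/a}$. The claim is trivial if $\ell\ge r$, so let $\ell<r$. By (4), the cubes that are not $(\sigma/8)$-good number $O(\ell^{-d}(\ell/r)^{2a})=O(\ell^{1-d}/r)$.

Let $K$ be one of the remaining cubes with $3K\cap E_\sigma\neq\emptyset$. Choose $s\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $s\le\sup_{3K}|\nabla g|<2s$. The definition of $E_\sigma$ gives $|g|\le10\ell s$ on $3K$. Markov's inequality for the approximating polynomial gives $|\nabla g|\ge s/2$ on a fixed fraction of $3K$. So $3K$ contains volume $\gtrsim\ell^d$ of the set
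$$A_s=\{x\in[-1,2]^d:\ |g(x)|\le10\ell s,\ |\nabla g(x)|\ge s/2\}.$$

To bound the volume of $A_s$, take a cube of the $s/(8d)$-partition, with polynomial $p$. At each point of $A_s$ in this cube, $|\partial_kp|\ge s/(4d)$ for some coordinate $k$. On a line in direction $k$, this inequality defines $O(1)$ intervals. On each of them, $g$ is monotone with slope at least $s/(8d)$ in absolute value, so $|g|\le10\ell s$ holds on length $O(\ell)$.

By Fubini's theorem and (5), $\operatorname{vol}A_s\lesssim\ell s^{-1/a}$. The cubes $3K$ have bounded overlap. Dividing by $\ell^d$ and summing the geometric series in $s$ proves the lemma. ∎

## Appendix D. Proof of Lemma 4.4

**Step 1: witnesses.** Let stage $k$ be non-final, and let $Q^*$ attain $\tau_{k+1}$. This cell is unsettled. Settled cells never change, so $Q^*$ took part in round $0$. Call the last round $j$ in which it took part the *type* of the stage.

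Lemma 4.1(3) gives $\tau_{k+1}-\tau_k\ge0.9\eta_j$. Also, a round $j'\ge1$ is executed only if $\min_Qt_Q\ge\tau_k+\eta_{j'}/4$. Together these prove the second claim of the lemma.

Call a cell of $\mathcal S_j$ a *witness* if, at the end of round $j$, it is unsettled and has $t_Q\le\tau_{k+1}$. The cell $Q^*$ is a witness, and there are at least $D2^{-j-1}$ witnesses. To see this, note that the stopping test does not end the stage in round $j$, since it would then give $\tau_{k+1}<\tau_k+\eta_j/2$. So either $2^j=D$, or $D2^{-j-1}$ cells were preferred to $Q^*$.

A witness makes a probe between the end of round $j$ and the end of round $0$ of the next stage. Otherwise it would enter that round unchanged. Its point $x_Q$ would have $\lambda(x_Q)\le u$ there, by Lemma 4.1(3) and $t_Q\le\tau_{k+1}$. As in (3), refinement would then reduce $\omega_Q(x_Q)$, a contradiction. Hence **each cell is a witness in $O(\log T)$ stages.**

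**Step 2: the simple cases.** By Step 1 there are $O(2^j\log T)$ stages of type $j$. This handles all types with $2^j\le M$. It also handles $d=1$ with $\xi>2$, where $M\asymp D$.

Every remaining stage raises $\tau$ by at least $0.9MH_0$, so there are $O(1/(Mw^\xi))$ of them. This is $O(M)$ when $\mu(\xi)=\xi/2$.

From now on, let $d\ge2$, $\xi>2$ and $\nu>d/2$, so that $\kappa<1$. Fix a type with $2^j>M$. Then $\eta_j=MH_j$.

**Step 3: removing steep cells.** Put $\sigma_j=(wH_j/H_0)^a$. By Lemma 4.3, the number of cells with $3Q\cap E_{\sigma_j}\ne\emptyset$ is
$$O(DH_0/H_j)=O(MD2^{-j}).$$
By Step 1, only $O(M\log T)$ stages of type $j$ have all their witnesses among these cells. In every other stage, pick a witness with $3Q\cap E_{\sigma_j}=\emptyset$, and take $x,u$ from Lemma 4.1(3).

Choose powers of two $H$ and $\Delta$ with
$$uH_j/2<H\le uH_j,\qquad2(\tau_{k+1}-\tau_k)\le\Delta<4(\tau_{k+1}-\tau_k).$$
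Lemma 4.1(3) gives $\tau_{k+1}-\tau_k\ge0.9u\eta_j$, and therefore
$$\Delta\ge MH,\qquad g_i(x)\le H/5\ \ (i\in[N]),\qquad\tau_k\le f(x)\le\tau_k+\Delta.$$
It also shows that $x$ is $w$-hidden from
$$\{x'\in\mathcal X:\ f(x')\le f(x)-\Delta,\ \ g_i(x')\le H\ \ \forall i\in[N]\}.$$

Let $\varrho\le w$ be the largest power of two such that all constraints are at most $H$ on $B(x,\varrho)$. Since gradients are bounded, $\varrho\gtrsim\min\{w,H\}$.

Suppose $\varrho<w$. Then some $g_i$ rises from $H/5$ to $H$ along a segment of length at most $2\varrho$ inside $B(x,w)$. By the mean value theorem, $B(x,w)$ meets $E_\sigma$ for $\sigma=H/(4\varrho)$. Hence $\sigma<\sigma_j$ and $\sigma\lesssim1$. With $r=\sigma^{1/a}$, the first inequality gives $H\gtrsim w^{\xi-1}r$. Combined with $r^a\gtrsim H/w$, this gives $r\gtrsim w^{z_0}$. So for some $z\in[0,z_0]$,
$$r\asymp w^z,\qquad H\gtrsim w^{\xi-1+z},\qquad\varrho\asymp Hw^{-az}.\tag{6}$$

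**Step 4: counting values.** There are $O(\log^3T)$ triples $(\Delta,H,\varrho)$. Fix one, and let $n$ be the number of its stages. Their values $\tau_k$ are $\Delta/4$-separated. So an interval of length $\Delta$ contains $f(x)$ for only $O(1)$ of these stages. We show that
$$n\lesssim1/\Delta,\tag{7}$$
$$n\lesssim\varrho^{\kappa-1}\Delta^{-\kappa}\log T,\tag{8}$$
$$n\lesssim w^{-1-z-(d-2)y(z)}\log^2T\qquad\text{if }\varrho<w.\tag{9}$$

Bound (7) holds because $|f|\le1$. It implies (8) when $\Delta>\varrho$.

Now let $\Delta\le\varrho$. By the choice of $\varrho$, the point $x$ is $\varrho$-hidden from $\{x'\in\mathcal X:f(x')\le f(x)-\Delta\}$. Apply Lemma 4.2 with $I=\emptyset$ to the cubes of the $(\Delta/\varrho)$-partition that lie in $\mathcal X$. Their sides are at least $w$, because $\Delta/\varrho\ge\varepsilon/w$. Summing with (5) gives (8).

For (9), apply Lemma 4.2 with $I=[N]$ and radius $w$ to the $\theta$-partition, where $\theta=H/(10w)$. Again all sides are at least $w$. Also $w^{\xi-2+z}\lesssim\theta\lesssim1$. Only cubes with $3K\cap E_\sigma\ne\emptyset$ can contain a selected point $x$. By Lemma 4.3 and (4), those of side $\ell$ have total side length at most a constant times
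$$\min\{\ell^{2-d}w^{-z},\ \ \ell^{2\nu-1}w^{-2(\xi-2+z)}\}.$$
The first term is nonincreasing in $\ell$ and the second is increasing. Both equal $w^{-z-(d-2)y(z)}$ at $\ell=w^{y(z)}$. Summing over the $O(\log T)$ sizes proves (9).

**Step 5: exponents.** Suppose $\varrho=w$. Then (8) and $\Delta\gtrsim Mw^\xi$ give
$$n=\tilde O\big(w^{-1-\kappa(\xi-1)}M^{-\kappa}\big)=\tilde O(M),$$
because $\mu(\xi)\ge\mu_P$.

Suppose $\varrho<w$. Then (6)–(9) and $\Delta\ge MH$ give
$$n=\tilde O\Big(\min\big\{w^{-(\xi-1+z)}M^{-1},\ \ w^{-(\xi-1-(a-d)z)}M^{-\kappa},\ \ w^{-1-z-(d-2)y(z)}\big\}\Big).$$
Since $\mu(\xi)\ge\mu_S$, at least one of the three terms in (2) is at most $\mu(\xi)$ at this $z$. The corresponding term above is at most $M$. Summing over triples and types completes the proof. ∎

## Appendix E. Proof of Theorem 4.5

We work on the event of Lemma 4.1.

**Batches.** A stage has $O(\log T)$ rounds. In a round, each cell makes $O(\log T)$ probes of $O(\log T)$ groups each, and the cells run in parallel. Lemma 4.4 gives $\tilde O(M)$ batches.

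**The final point.** The committed point satisfies $f(x_Q)\le f^*+160m^2\varepsilon$ and $g_i(x_Q)\le160m^2\varepsilon$. It contributes $O(Tw^\nu)$ to the loss. For the remaining terms, note that $DH_0/\varepsilon^2\asymp Tw^\nu$.

**Violation.** Since $g_i\le H_j\lambda$, a probe in round $j$ costs $O(\beta H_j/\varepsilon^2)$. There are $O(D\log T)$ probes in the whole run, so those with $H_j=H_0$ cost $\tilde O(Tw^\nu)$ in total. Any other round has at most $D2^{-j}=DH_0/(MH_j)$ cells and costs $\tilde O(Tw^\nu/M)$. There are $\tilde O(M)$ such rounds.

**Regret.** A probe at $x$ contributes only if $f(x)>f^*$. In that case $\lambda(x)\ge(f^*-\tau_k)/\eta_j$, and the probe costs $O(\beta\eta_j/(\varepsilon^2\lambda(x)))$. Round $j$ of stage $k$ therefore costs
$$\tilde O(Tw^\nu)\cdot\min\Big\{1,\frac{\eta_j}{f^*-\tau_k}\Big\}.$$
The final stage costs $\tilde O(Tw^\nu)$. In the other stages, $\eta_j\le4(\tau_{k+1}-\tau_k)$ and $f^*-\tau_k\ge H_0/4$. Hence, summing over these stages,
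$$\sum_k\frac{\tau_{k+1}-\tau_k}{f^*-\tau_k}\le1+\log(8/H_0)=O(\log T).$$
Here the last term is bounded by $1$. The others are bounded by $\log\frac{f^*-\tau_k}{f^*-\tau_{k+1}}$, which telescopes. ∎

## Appendix F. Proof of Lemma 5.1

Suppose that $\mathcal L_T\le\Lambda$ with probability at least $2/3$ on the base instance. Otherwise we are done.

Let $b_j$ be the first batch by the end of which the boxes of rung $j$ have received more than $S$ evaluations. Set $b_j=\infty$ if there is no such batch. Let $\mathcal E_j$ be the event that
$$\sum_t\Big[f(x_t)-\max_{P_j}f\Big]^+\ge\eta S/2,$$
where the sum runs to the end of batch $b_j$, or over the whole run if $b_j=\infty$.

Consider a run on the base instance with loss at most $\Lambda$. On $U$ we have $[g_1]^++[g_2]^+\ge\max\{\epsilon,|h|\}$. So at least $T/2\ge S/2$ evaluations lie outside $U$, and $\mathcal E_j$ holds whenever $b_j=\infty$.

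Call a rung *costly* if at least $S/2$ evaluations in its boxes have $|h|>H$. There are at most $4\Lambda/(HS)\le J/16$ costly rungs. Suppose that $j<j'$, that $b_j=b_{j'}<\infty$, and that rung $j'$ is not costly. Then by the end of that batch, at least $S/2$ evaluations in rung $j'$ have $|h|\le H$, so $\mathcal E_j$ holds.

Thus $\mathcal E_j$ can fail only for the costly rungs and for one further rung per batch. It holds for at least $7J/8$ indices. Consequently, some $j$ has $\mathbb P_0(\mathcal E_j)\ge7/12$, where $\mathbb P_0$ is the law under the base instance.

The points of a batch are fixed before its outcomes are seen. So $\mathcal E_j$ depends only on the algorithm's randomness and the outcomes *before* batch $b_j$. At most $S$ of those outcomes come from the boxes of rung $j$. By the chain rule, the laws of this stopped history satisfy
$$\sum_{v\in P_j}\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le S\epsilon^2/2=|P_j|/100 .$$
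Pinsker's inequality gives some $v\in P_j$ with $\mathbb P_v(\mathcal E_j)\ge7/12-1/\sqrt{200}>1/3$. In instance $v$ we have $f^*\le f(v)$, so $\mathcal E_j$ implies $R_T^+>\Lambda$. ∎

## Appendix G. Proof of Theorem 5.2

### G.1 Digits and gluing

Fix a large integer $n$. Let $b$ be the largest multiple of $32$ with $b^{n(3\nu+d-\xi)+1}\le T$. Put
$$w_0=b^{-n},\qquad\Lambda=\epsilon T/4,\qquad k=\lceil n\mu\rceil+1,\qquad J=(b/32)^k.$$
For large $T$ we have $\Lambda\ge T^{1+c}w^\nu$ with $c=c(n)>0$. We also have $J\ge16w^{-\mu}$, because $\mu<\mu(\xi)\le d$.

Below, terms $O(1)$ in exponents of $b$ do not depend on $n$. Factors that depend on $n$ but not on $T$ are at most $b$ for large $T$.

We use base-$b$ expansions with digits in $\{4,8,\dots,b/8\}$. Write $[\,\cdot\,]_j$ for truncation to $j$ digits, applied coordinatewise to points. Distinct truncations to $j$ digits differ by at least $4b^{-j}$, and truncation moves a point by at most $b^{-j}/7$.

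Let $P$ be a set of such points and let $1\le j\le n$. Assign to each truncation $v'\in[P]_j$ an affine function $A_{v'}$, bounded by $A$ on $B(v',2b^{-j})$. *Gluing at level $j$* produces
$$\sum_{v'\in[P]_j}\chi(b^j(x-v'))\,A_{v'}(x).$$
The summands have disjoint supports inside $[-\frac14,\frac14]^d$, and the sum equals $A_{[v]_j}$ on $B_v$. Its derivatives of order $i$ are $O(Ab^{ji})$. Interpolating between integer Sobolev norms bounds its $W^\alpha$ norm by
$$O\big(Ab^{j\nu}\,|[P]_j|^{1/2}\big).\tag{10}$$

### G.2 The objective

Given $z_1\in[0,1]$, let $j_1=\max\{1,\lceil nz_1\rceil\}$. Write $v_{i,j}$ for digit $j$ of coordinate $i$ of $v$. Let $F$ be the sum of the following glued functions:

- at each level $j\le j_1$, the constants $\sum_{i=1}^dv_{i,j}\,b^{-d(j-1)-i}$;
- at level $j_1$, also the affine functions $b^{-(d-1)j_1}(x_d-[v_d]_{j_1})$.

The expansion of $F(v)$ lists the first $j_1$ digits of all coordinates, followed by the remaining digits of $v_d$. On $B_v$,
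$$F(x)-F(v)=b^{-(d-1)j_1}(x_d-v_d).\tag{11}$$
By (10), $\Phi:=\max\{1,\|F\|_{W^\alpha}\}\le b^{nz_1(\alpha-d)^++O(1)}$. Set $f=c_0(F+\psi_0)/\Phi$.

In both constructions below, $F(v)$ consists of $L\ge k$ digits that can be chosen independently. Its first $k$ digits split $P$ into $J$ equal rungs, which we order by value. Points in different rungs have $F$-values at least $3b^{-k}$ apart. So we obtain a ladder with $\eta=c_0b^{-k}/\Phi$, provided that
$$|F(x)-F(v)|\le2b^{-k}\quad\text{whenever }x\in B_v\text{ and }|h(x)|\le H.\tag{12}$$

We will have $\|h\|_{W^\alpha}\le c_0$, so all RKHS norms are at most $1$ when $c_0$ is small. All instances share the objective $f$. Points with $x_d\ge\frac34$ are feasible with a constant margin.

Write $|P|=b^{n(d-\zeta)+O(1)}$. Since $|P|\le b^{nd}$, we have $S\le T$. Also $\Lambda/(JS)=b^{-n(\xi-\zeta)+O(1)}$. So Lemma 5.1 applies for large $n$ if
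$$\min\{\eta/J,\ H\}\ge b^{-ne-O(1)}\quad\text{for some }e<\xi-\zeta\text{ independent of }n.\tag{13}$$
For $\eta/J$, the bound on $\Phi$ gives the exponent
$$e_1=z_1(\alpha-d)^++2\mu .$$

### G.3 Plateaus

Let every coordinate have $n$ free digits, and take $h=0$. Then $\zeta=0$ and $L=n+(d-1)j_1$. If $k\le L$, then (11) implies (12). It therefore suffices to have
$$\mu<1+(d-1)z_1,\qquad z_1(\alpha-d)^++2\mu<\xi .$$

- If $\xi\le2$, take $z_1=0$. Both inequalities hold for $\mu<\xi/2$.
- If $\nu\le d/2$, take $z_1=1$. Both again hold for $\mu<\xi/2$.
- Otherwise take $z_1=(\xi-2)/(a+d-1)$. Each inequality is equivalent to $\mu<\mu_P$.

These instances use one constraint.

### G.4 Sheets

Now let $d\ge2$, $\xi>2$, $\nu>d/2$ and $\mu<\mu_S$. Choose $z\in[0,z_0]$ at which all three terms of (2) exceed $\mu$. Put $y=y(z)$ and $z_1=[z-\mu/a]^+$. Then $z_1\le z\le y\le1$. Define $j_2$ and $j_3$ from $z$ and $y$ as $j_1$ was defined from $z_1$.

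The coordinates $v_1,\dots,v_{d-1}$ have $n$ free digits each. The expansion of $v_d$ consists of three blocks:

1. $j_2$ free digits;
2. copies of digits $j_1+1,\dots,j_3$ of $v_1,\dots,v_{d-1}$, listed position by position;
3. copies of digits $j_3+1,\dots,n$ of $v_1$.

Then $\zeta=1-z$. The number $F(v)$ consists of $L=n+j_2+(d-2)j_3$ distinct free digits. The third term of (2) gives $k\le L$ for large $n$.

For $j_2\le j\le j_3$, put $\pi(j)=j_2+(d-1)(j-j_1)\ge j$. The first $\pi(j)$ digits of $v_d$ are determined by the free digits in positions up to $j$. In particular, they are determined by $[v]_j$, and $|[P]_j|\le b^{j_2+(d-1)j}$. Let $G$ be the sum of the following glued functions:

- at level $j_2$, the affine functions $x_d-[v_d]_{\pi(j_2)}$;
- at each level $j_2<j\le j_3$, the constants $[v_d]_{\pi(j-1)}-[v_d]_{\pi(j)}$;
- at level $j_3$, also the affine functions $-b^{j_3-\pi(j_3)}(x_1-[v_1]_{j_3})$.

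The constants telescope. By the definition of the third block, on $B_v$ we get
$$G(x)=(x_d-v_d)-b^{j_3-\pi(j_3)}(x_1-v_1).$$
So $G(v)=0$. Together with (11), this gives
$$|F(x)-F(v)|\le b^{-(d-1)j_1}|G(x)|+b^{-L}\qquad\text{on }B_v.$$
Put $\Gamma=\|G\|_{W^\alpha}$, $h=c_0G/\Gamma$ and $H=c_0b^{(d-1)j_1-k}/\Gamma$. Then (12) holds.

By (10), the first part of $G$ has norm $O(b^{aj_2})$. Any other part, at level $j$, has amplitude $b^{-\pi(j)+O(1)}$. Its norm is therefore at most
$$b^{(d-1)j_1-j_2/2+j(\nu-(d-1)/2)+O(1)}.$$
This bound is largest at $j=j_3$. Hence $H\ge b^{-n\max\{e_2,e_3\}-O(1)}$, where
$$e_2=\mu+az-(d-1)z_1,$$
$$e_3=\mu-\frac z2+\Big(\nu-\frac{d-1}2\Big)y=\mu+\xi-2-(d-2)y .$$

To verify (13), we check that $e_1,e_2,e_3<\xi-1+z$.

- If $z_1=0$, then $e_1=2\mu$, and the inequality follows from the first term of (2).
- If $z_1>0$, then $e_1=(a+1-d)z+(1+\kappa)\mu$, and it follows from the second term.
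- We have $e_2\le e_1$, because $az\le az_1+\mu$.
- The inequality for $e_3$ follows from the third term.

This proves the theorem for $N\ge2$.

### G.5 One constraint

It remains to check that $\mu_S\le\mu_P$ in the cases listed for $N=1$, so that plateaus suffice. For $d=1$ this holds by definition. Let $d\ge2$.

If $\nu\le d/2+1$, then $a\le d$, so the second term of (2) is largest at $z_0$. Its value there is $(1+(d-1)z_0)/(1+\kappa)$. This is at most $\mu_P$, because $z_0\le(\xi-1)/a$.

If $a>d$, the first term of (2) increases in $z$ and the second decreases. They cross at the value $a(\xi-1)/(2a-1)$, which therefore bounds $\mu_S$. This value is at most $\mu_P=1$ at $\xi=2$. At $\xi=3$ it equals $1+\frac1{2a-1}\le1+\frac{d-1}{a+d-1}=\mu_P$. Both sides are affine in $\xi$, so the inequality holds for $2<\xi\le3$. ∎
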